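# Optimal separation under False Discovery Rate control for an arbitrary Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown function $\mu$ is observed in Gaussian noise, over a finite set or a continuum. The hypotheses "$\mu(h)\le0$" are tested with control of the false discovery rate (FDR), measured by volume. We ask how high $\mu$ must be on a set of relative volume $v$ for most of that set to be discovered. For every covariance, the answer is governed by the expected maximum $W(v)$ of the noise over $\lceil1/v\rceil$ hypotheses drawn at random. Up to additive constants depending only on the error levels, the minimax height lies between $\varphi^{-5/2}W(v)$ and $W(v)$, where $\varphi$ is the golden ratio, and neither factor can be improved. A single step-up procedure attains the upper bound to first order for all $v$. If the volume of false discoveries is controlled instead of their proportion, the answer is always $W(v)+O(1)$. The exact factor for the FDR is $1$ under weak correlation. It is $1/2$ for dense families of linear contrasts, where FDR control halves Scheffé's threshold.

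*Keywords:* continuous testing; false discovery rate; Gaussian process; majorizing measure; minimax separation; step-up.

## 1. Introduction

### 1.1. Motivations

When the mean of a random field is tested at every point, the traditional threshold is the typical supremum of the noise. It controls the family-wise error rate (FWER), and it grows with the metric complexity of the field. Blanchard, Delattre and Roquain [4] showed that this complexity can be bypassed for the volume FDR of Perone Pacifico *et al.* [19]. Under positive dependence, the procedure of Benjamini and Hochberg [3] remains valid over a continuum, and it uses only the marginal distributions.

That result concerns type I errors. Section 6.2 of [4] leaves open the definition and optimization of power, as well as adaptation to the dependence structure. It is therefore natural to ask what the best FDR-controlling procedure can discover in a given field. Does the geometry of the field disappear from the problem, or does some other functional replace the supremum? We answer this question for one-sided tests on the mean of an arbitrary Gaussian process.

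### 1.2. Contribution and presentation of this work

Let $X$ be the noise, with variances at most one, and let $\Lambda$ be the probability measure defining the FDR. We introduce the *sampled width*
$$W(v)=\mathbb E\max_{1\le i\le\lceil1/v\rceil}X(h_i),\qquad h_1,h_2,\dots\ \text{i.i.d. with law }\Lambda,\text{ independent of }X. \tag{1}$$
Let $\rho^*(v)$ be the smallest height at which a signal of volume $v$ can always be discovered under FDR control. Our main result is
$$c_*W(v)-C\le\rho^*(v)\le W(v)+C,\qquad c_*=\varphi^{-5/2}=0.3002\ldots,\quad\varphi=\tfrac{1+\sqrt5}2 .$$
The constant $C$ depends only on the error levels. No assumption is made on the correlations, on the sample paths or on $\Lambda$, and the lower bound applies to all procedures. Thus FDR control at volume $v$ costs, up to a constant factor, as much as FWER control over $1/v$ randomly chosen hypotheses.

The gap between $c_*$ and $1$ is a feature of the FDR. We exhibit problems in which the ratio $\rho^*/W$ tends to $1$, to $1/2$ and to $c_*$. For criteria that bound the false volume itself, the gap closes for every process.

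Sections 2 and 3 give the setting and the tools. Section 4 states the results and applies them to examples. The theorems are proved in Section 5, and their scope is discussed in Section 6. Two remaining proofs are in the Appendix.

### 1.3. Relationship to minimax testing and to Gaussian suprema

*Independent noise.* For $s$ signals among $m$ independent Gaussian observations, the critical height is $\sqrt{2\log(m/s)}$. See Arias-Castro and Chen [2], Rabinovich *et al.* [21] and, for a sharp boundary over all procedures, Abraham, Castillo and Roquain [1]. Separation rates under FWER control were introduced by Fromont, Lerasle and Reynaud-Bouret [11].

*Dependent noise.* Rabinovich, Jordan and Wainwright [20] and Gao and Stoev [12] give lower bounds for thresholding rules in certain dependent models. Meinshausen, Maathuis and Bühlmann [17] compare the permutation maximum test with the oracle common threshold. Sun *et al.* [23] derive optimal spatial rules under a known prior. For global detection, Hall and Jin [14] and Kotekal and Gao [15] treat structured covariances. We know of no earlier characterization of the minimax separation under FDR control that holds for every covariance, even for finitely many hypotheses.

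*Related work on the tools.* Our step-up procedure follows the confidence envelope principle of Genovese and Wasserman [13] and Blanchard, Neuvial and Roquain [5]. What is new there is the size of the envelope and its optimality. Maxima over random subsets, and truncated entropy integrals like (5) below, appear in the work of Liu [16] on entropic optimal transport. Gaussian priors and sparse random bumps are classical devices for lower bounds. In Section 5.6 we perturb the noise level to make a posterior covariance small, an idea taken from stochastic localization (Eldan [9], El Alaoui and Montanari [8]).

## 2. Setting

### 2.1. Mathematical framework

Let $(\mathcal H,\mathfrak H,\Lambda)$ be a probability space with $\mathfrak H$ countably generated. Let $e:\mathcal H\to\ell^2$ be measurable with $|e(h)|\le1$. The noise is a jointly measurable version of
$$X(h)=\sum_{k\ge1}Z_ke_k(h),\qquad Z_k\ \text{i.i.d. }\mathcal N(0,1).$$
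Its covariance $K(h,h')=\langle e(h),e(h')\rangle$ is known, and its canonical distance is $d(h,h')=|e(h)-e(h')|$. Subject to the bound on the variances, this covers all centered Gaussian vectors, and all centered Gaussian processes that are continuous in probability on a separable metric space.

We observe $Y=\mu+X$ as an element of $L^2(\Lambda)$. The set of true nulls is $\{\mu\le0\}$. The signal belongs to a model $\mathcal M$, which may be any class such that
$$\mathcal M_0:=\{\langle\theta,e(\cdot)\rangle-u:\ \theta\in\ell^2,\ u\in\mathbb R\}\ \subset\ \mathcal M\ \subset\ L^2(\Lambda).$$
Thus $\mathcal M$ may contain all signals, or only constant shifts of Cameron–Martin functions.

A *procedure* is a set $R\subset\mathcal H$ whose indicator is a jointly measurable function of $h$, of $Y$ and of an independent randomization. Sets such as $\{Y\ge t\}$ are defined through a jointly measurable version of $(y,h)\mapsto y(h)$, which exists because $\mathfrak H$ is countably generated. We write $\Phi$ for the standard normal c.d.f. and $\overline\Phi=1-\Phi$.

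### 2.2. Examples

**Example 2.1 (Finite families).** Take $\mathcal H=\{1,\dots,m\}$, $\Lambda$ uniform and $X\sim\mathcal N(0,\Sigma)$. The FDR is the usual one, and $v=s/m$ corresponds to $s$ strong signals.

**Example 2.2 (Stationary fields).** Take $\mathcal H=[0,T]^k$ with normalized Lebesgue measure. Let $X$ be the restriction of a fixed stationary field on $\mathbb R^k$ with unit variance, continuous paths and square-integrable covariance. White noise smoothed by a rectangular kernel of bandwidth $1/T$, as in [4], has this form after rescaling.

**Example 2.3 (Rough fields).** On the circle $\mathbb R/\mathbb Z$, with Lebesgue measure, take the stationary covariance
$$K(0,t)=1-\big(2+\log(1/|t|)\big)^{-a},\qquad|t|\le1/2,\quad0<a\le1 .$$
Its periodic extension is non-negative and convex on $[0,1]$, so its Fourier coefficients are non-negative.

**Example 2.4 (Linear contrasts).** We observe $y\sim\mathcal N(\theta,I_n)$ and test one-sided hypotheses on the contrasts $\langle\theta,h\rangle$. Here $\mathcal H$ is a set of $m$ unit vectors, $e(h)=h$ and $\Lambda$ is uniform. Call $\mathcal H$ *dense* if $|\Lambda(A)-\sigma_n(A)|\le\exp(-n^2)$ for every spherical cap $A$, where $\sigma_n$ is the uniform law on the sphere. Dense sets exist by the uniform law of large numbers for half-spaces. This is a finite version of the setting of Scheffé [22].

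## 3. Main concepts and tools

### 3.1. False discovery rate and separation

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The letter $C$ denotes constants that depend only on $(\alpha,\beta)$. With the convention $0/0=0$, let
$$\operatorname{FDR}(R,\mu)=\mathbb E_\mu\left[\frac{\Lambda(R\cap\{\mu\le0\})}{\Lambda(R)}\right].$$
A procedure *controls the FDR* if $\operatorname{FDR}(R,\mu)\le\alpha$ for all $\mu\in\mathcal M$.

A continuous signal takes arbitrarily small positive values near the boundary of the null set. We therefore require power only where the signal is high.

**Definition 3.1 (Separation).** Let $\rho>0$ and $v\in(0,1]$. A procedure $R$ *detects* $(\rho,v)$ if
$$\mathbb E_\mu\Lambda(R\cap\{\mu\ge\rho\})\ge(1-\beta)\Lambda(\mu\ge\rho)\quad\text{for all }\mu\in\mathcal M\text{ with }\Lambda(\mu\ge\rho)\ge v .$$
Its separation $\rho(R,v)$ is the infimum of such $\rho$. The *minimax separation* $\rho^*(v)$ is the infimum of $\rho(R,v)$ over all procedures that control the FDR.

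### 3.2. The sampled width

The function $W$ in (1) is non-negative, non-increasing and right-continuous. It satisfies $W(v)\le\sqrt{2\log\lceil1/v\rceil}$, and it increases to $\mathbb E\operatorname{ess\,sup}X$ as $v\downarrow0$. Its role is to locate the quantile
$$Q(v)=\sup\{t:\Lambda(X\ge t)\ge v\},\qquad\text{for which}\quad\Lambda(X>Q(v))\le v\le\Lambda(X\ge Q(v)).$$

**Lemma 3.2.** *For $0<v'\le v\le1$,*
$$W(v')\le W(v)+3\log(2v/v'). \tag{2}$$
*For $0<v\le1/2$ and $s>0$,*
$$\mathbb P\big(Q(v)>W(v)+3+s\big)\le e^{-s^2/2},\qquad\mathbb P\big(Q(v)<W(v)-11-s\big)\le e^{-s^2/2}. \tag{3}$$

The lemma is proved in Section 5.1. By (2), changing a volume by a constant factor changes the width by at most an additive constant, however inhomogeneous the field is.

### 3.3. Step-up procedures

Let $\tau:[0,1]\to(-\infty,\infty]$ be non-increasing, right-continuous on $(0,1]$, with $\tau(0)=\infty$. As in [4], the associated step-up procedure is
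$$R_\tau=\{Y\ge\tau(\hat r)\},\qquad\hat r=\max\{r\in[0,1]:\Lambda(Y\ge\tau(r))\ge r\}.$$
The linear step-up procedure corresponds to $\tau(r)=\overline\Phi^{-1}(\alpha r)$. We denote by $R^W$ the procedure given by
$$\tau(r)=\psi\big(W(\alpha r/2)\big),\qquad\psi(x)=x+5+\sqrt{2\log\big(2(x+2)^2/\alpha\big)} . \tag{4}$$

## 4. The optimal separation

### 4.1. Main result

**Theorem 4.1.** *In the setting of Section 2.1, for every $v\in(0,1]$,*
$$c_*W(v)-C\le\rho^*(v)\le W(v)+C .$$
*Moreover, $R^W$ controls the FDR and satisfies, for all $v$ simultaneously,*
$$\rho(R^W,v)\le W(v)+2\sqrt{\log(2+W(v))}+C .$$

This gives a purely geometric description of $\rho^*$. Let $B(h,x)$ be the closed $d$-ball of radius $x$. For a finite set $F$, let
$$\gamma_2(F)=\inf_\pi\max_{h\in F}\int_0^\infty\sqrt{\log\frac1{\pi(B(h,x))}}\,dx,$$
the infimum being over probability measures on $F$.

**Corollary 4.2.** *Up to factors depending only on $(\alpha,\beta)$, we have $1+\rho^*(v)\asymp1+\mathbb E\,\gamma_2(\{h_1,\dots,h_{\lceil1/v\rceil}\})$. If $\lambda(x)=\Lambda(B(h,x))$ does not depend on $h$, then*
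$$1+\rho^*(v)\asymp1+\int_0^2\sqrt{\log\frac1{\lambda(x)\vee v}}\,dx . \tag{5}$$

For $v=0$, the integral in (5) is the classical one that describes the supremum of a stationary process. Under the FDR, balls of volume smaller than $v$ count as if they had volume $v$.

For absolute error criteria the sampled width is exact up to an additive constant. Let $\rho^\circ(v)$ be the infimum of $\rho(R,v)$ over the procedures such that
$$\mathbb P_\mu\big(\Lambda(R\cap\{\mu\le0\})>v\big)\le\alpha\quad\text{for all }\mu\in\mathcal M. \tag{6}$$
This is the volume analogue of the $k$-FWER.

**Theorem 4.3.** *In the setting of Section 2.1, $|\rho^\circ(v)-W(v)|\le C$ for every $v\in(0,1]$.*

A procedure that controls the FWER satisfies (6) for all $v$. In Example 2.1 we have $Q(1/m)=\max_hX(h)$, so (3) gives $W(1/m)=\mathbb E\max_hX(h)+O(1)$. Hence, for every covariance matrix, the maximum test is minimax among FWER procedures at $v=1/m$, up to an additive constant.

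### 4.2. Exact constants

The first result leads to the factor $1$. Define
$$\kappa=\sup_h\int K(h,h')^2\,d\Lambda(h'),\qquad b_\delta=\inf_h\Lambda\big(K(h,\cdot)\ge1-\delta\big).$$
Both quantities measure the volume of a correlation cell.

**Theorem 4.4.** *Consider a sequence of problems with unit variances such that $\ell:=\log\frac1{v\vee\kappa}\to\infty$. Assume that $b_\delta\ge\kappa\exp(-o(\ell))$ for each fixed $\delta>0$. Then $\rho^*(v)\ge(1-o(1))\sqrt{2\ell}$.*

One might expect the FDR and the FWER to require the same height when a single strong signal has to be found. The next result shows that they can differ by a factor of two.

**Theorem 4.5.** (i) *Let $\mathcal H$ be finite, let $\Lambda$ have full support, and let the covariance have rank $n\ge1$. There is a randomized procedure $R$ such that, for all $\mu\in\mathbb R^{\mathcal H}$, $\operatorname{FDR}(R,\mu)\le\alpha$ and*
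$$\mathbb P_\mu(h\in R)\ge1-\beta\quad\text{whenever}\quad\mu(h)\ge\tfrac12\sqrt n+Cn^{3/10}.$$
(ii) *For dense families of contrasts, as $n\to\infty$, we have $W(1/m)\sim\sqrt n$ and $\rho^*(1/m)\sim\frac12\sqrt n$.*

Finally, the lower factor in Theorem 4.1 is also the best possible.

**Proposition 4.6.** *There is a sequence of problems with $\mathcal M=\mathcal M_0$ along which $W(v)\to\infty$ and $\rho^*(v)/W(v)\to c_*$.*

### 4.3. Applications

In this section the variances equal one, $\mathcal M=L^2(\Lambda)$ and $v\to0$.

#### 4.3.1. The linear step-up procedure

Assume that $\mathcal H$ contains a set of volume $v$. Then the separation of the linear step-up procedure is $(1+o(1))\sqrt{2\log(1/v)}$, whatever the covariance.

The upper bound is Lemma 5.1(ii) below. For the lower bound, let $\mu=\rho$ on a set of volume $v$ and $\mu=-t$ elsewhere. The procedure rejects only where $Y\ge\overline\Phi^{-1}(\alpha)$. As $t\to\infty$, it therefore rejects a volume at most $2v$ with probability tending to one, and its threshold is then at least $\overline\Phi^{-1}(2\alpha v)$.

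By Theorem 4.1, this separation has the optimal order if and only if $W(v)\asymp\sqrt{\log(1/v)}$.

#### 4.3.2. Finite families and factor models

**Corollary 4.7.** *In Example 2.1, let $m/s\to\infty$ and $\Sigma=\sigma^2\Sigma^0+\Gamma$, where $\sigma\in(0,1]$ is fixed, $\Sigma^0$ is a correlation matrix and $\Gamma$ is positive semi-definite. Assume that $\operatorname{rank}\Gamma$ and $\log\max_i\sum_j(\Sigma^0_{ij})^2$ are both $o(\log(m/s))$. Then*
$$\rho^*(s/m)\sim W(s/m)\sim\sigma\sqrt{2\log(m/s)} .$$

*Proof.* We have $W(s/m)\le\sigma\sqrt{2\log\lceil m/s\rceil}+\sqrt{\operatorname{rank}\Gamma}$. Removing the noise component with covariance $\Gamma$ cannot increase $\rho^*$, since a procedure can add it back. Apply Theorem 4.4 to $\Sigma^0$, for which $b_\delta\ge1/m$ and $\ell\sim\log(m/s)$, and conclude with Theorem 4.1. ∎

In particular, the upper factor in Theorem 4.1 cannot be improved.

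#### 4.3.3. Stationary fields

**Corollary 4.8.** *In Example 2.2, as $T\to\infty$ and $v\to0$,*
$$\rho^*(v)\sim\sqrt{2\log\min(1/v,T^k)} .$$
*In Example 2.3, $\rho^*(v)\asymp(\log(1/v))^{(1-a)/2}$ if $a<1$, and $\rho^*(v)\asymp\log\log(1/v)$ if $a=1$.*

*Proof.* In Example 2.2, both $\kappa$ and $b_\delta$ are of order $T^{-k}$ for fixed $\delta<1$, so Theorem 4.4 applies. Gaussian concentration on each unit cube gives $\mathbb E\sup X\le\sqrt{2k\log\lceil T\rceil}+O(1)$, and Theorem 4.1 yields the upper bound. In Example 2.3, $\sqrt{\log(1/\lambda(x))}\asymp x^{-1/a}$ for small $x$, and it remains to evaluate (5). ∎

In Example 2.3 the supremum of the noise is infinite, and the linear step-up procedure loses an unbounded factor. The procedure $R^W$ has the optimal order.

## 5. Proof of the theorems

We use two classical facts (see Bogachev [6]).

* *Isoperimetry.* If a Borel set has standard Gaussian measure $p$, its $r$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+r)$.
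* *Concentration.* If $f$ is Borel on $L^2(\Lambda)$ and $|f(x+\langle\theta,e\rangle)-f(x)|\le|\theta|$ for all $x$ and $\theta$, then $\mathbb P(f(X)-\mathbb Ef(X)>s)\le e^{-s^2/2}$.

Throughout this section, $\varepsilon=(1-\alpha-\beta)/6$.

### 5.1. Proof of Lemma 3.2

For $N\ge2$, let $M_N$ be the largest of $X(h_1),\dots,X(h_N)$, and let $\Delta_N$ be the difference between the largest and the second largest. The key estimate is
$$\mathbb E\Delta_N\le\sqrt{2\pi}. \tag{7}$$

Condition on the $h_i$, so that $X(h_i)=\langle Z,e(h_i)\rangle$ for a finite-dimensional standard Gaussian vector $Z$. For $t\ge0$, put
$$G_i(t)=\{z:\langle z,e(h_i)-e(h_j)\rangle>t\text{ for all }j\ne i\}.$$
The sets $G_i(0)$ are disjoint. Each is empty or lies in a half-space through the origin, so its measure $p_i$ is at most $1/2$. Since $|e(h_i)-e(h_j)|\le2$, the set $G_i(0)$ contains the $t/2$-neighborhood of $G_i(t)$.

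Isoperimetry, together with $\overline\Phi(x+r)\le e^{-r^2/2}\,\overline\Phi(x)$ for $x,r\ge0$, gives $\mathbb P(Z\in G_i(t))\le e^{-t^2/8}p_i$. Summing over $i$ yields $\mathbb P(\Delta_N>t)\le e^{-t^2/8}$, which proves (7).

Deleting one of the $N$ points at random shows that $\mathbb EM_N-\mathbb EM_{N-1}=\mathbb E\Delta_N/N\le3/N$. Summing over $N$ and using $\lceil1/v'\rceil/\lceil1/v\rceil\le2v/v'$ proves (2).

Now let $v\le1/2$, $N=\lceil1/v\rceil$ and $F(t)=\Lambda(X>t)$. Conditionally on $X$,
$$\mathbb E[\Delta_N\mid X]=\int_{\mathbb R}g(t)\,dt,\qquad g=NF(1-F)^{N-1}.$$

* If $t\ge Q(v)$, then $F(t)\le v$, so $(1-F(t))^{N-1}\ge(1-v)^{1/v}\ge1/4$. Hence $\mathbb P(M_N>t\mid X)\le NF(t)\le4g(t)$.
* If $t<Q(v)$, then $NF(t)\ge1$. Hence $\mathbb P(M_N\le t\mid X)=(1-F(t))^N\le g(t)$.

Integrating in $t$ and using (7), we obtain $\mathbb E(M_N-Q(v))_+\le11$ and $\mathbb E(Q(v)-M_N)_+\le3$. Thus
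$$W(v)-11\le\mathbb EQ(v)\le W(v)+3 .$$
Adding $\langle\theta,e\rangle$ to $X$ changes it by at most $|\theta|$ everywhere, and so changes $Q(v)$ by at most $|\theta|$. Concentration gives (3). ∎

### 5.2. The upper bounds in Theorem 4.1

**Lemma 5.1.** (i) *Suppose that, with probability at least $1-\alpha/2$, we have $\Lambda(X\ge\tau(r))\le\alpha r/2$ for all $r$. Then $R_\tau$ controls the FDR.*

(ii) *If $\tau(v/2)\ge0$, then $\rho(R_\tau,v)\le\tau(v/2)+\sqrt{2\log(3/\beta)}$.*

*Proof.* (i) We have $Y\le X$ on the null set, and $\Lambda(R_\tau)\ge\hat r$. On the stated event, the false discovery proportion is therefore at most $\alpha/2$.

(ii) Put $s=\sqrt{2\log(3/\beta)}$ and $S=\{\mu\ge\tau(v/2)+s\}$, and assume $\Lambda(S)\ge v$. The fraction $D$ of $S$ on which $X<-s$ satisfies $\mathbb ED\le\beta/3$. If $D\le1/2$, then $\hat r\ge v/2$ and $R_\tau\supset S\cap\{X\ge-s\}$. The missed fraction of $S$ is thus at most $D+\mathbf 1\{D>1/2\}\le3D$. ∎

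For a given $v$, take $\tau(r)=W(\alpha v/4)+4+\sqrt{2\log(2/\alpha)}$ for $r\ge v/2$, and $\tau(r)=\infty$ otherwise. The condition in (i) follows from (3). Then (ii) and (2) give $\rho^*(v)\le W(v)+C$.

To treat $R^W$, define for integers $k\ge0$
$$I_k=\{v\in(0,1/2]:k\le W(v)<k+1\}.$$
For $v\in I_k$, the event $\{Q(v)>\psi(k)-1\}$ has probability at most $\alpha/(2(k+2)^2)$ by (3). These events are nested in $v$, so their union over $I_k$ obeys the same bound. Summing over $k$, we find that with probability at least $1-\alpha/2$, $Q(v)<\psi(W(v))$ for all $v\le1/2$. This gives the condition in (i) for the thresholds (4). The bound on $\rho(R^W,v)$ follows from (ii) and (2). ∎

### 5.3. The lower bound in Theorem 4.1

*Reduction to finite rank.* Let $X^{[n]}=\sum_{k\le n}Z_ke_k$. A procedure for the noise $X$ induces one for $X^{[n]}$: first add an independent copy of $X-X^{[n]}$ to the data. The two procedures have the same distribution at each signal. The class $\mathcal M_0$ of $X^{[n]}$ is contained in that of $X$, and the sampled width of $X^{[n]}$ at $v$ tends to $W(v)$. We may therefore assume that $e$ takes values in $\mathbb R^n$. We may also assume $v\le1/2$, since otherwise $W(v)\le C$.

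*The prior.* Suppose that $R$ controls the FDR and detects $(\rho,v)$. Fix $a>0$ and set
$$s=\sqrt{2\log(1/\varepsilon)},\qquad t_1=W(v)-11-s,\qquad t_2=W(\varepsilon^2v)+3+s,\qquad u=at_1-\rho .$$
Draw $\mu=aX'-u\in\mathcal M_0$, where $X'$ is an independent copy of $X$. The processes
$$U=\frac{aX'+X}{\sqrt{1+a^2}},\qquad V=\frac{X'-aX}{\sqrt{1+a^2}}$$
are independent copies of $X$. Since $Y$ is a function of $U$, the process $V$ is independent of $R$. Moreover,
$$\mu=bU+cV-u,\qquad b=\frac{a^2}{\sqrt{1+a^2}},\quad c=\frac a{\sqrt{1+a^2}}\le1. \tag{8}$$

*Power forces rejections.* Let $E=\{\Lambda(R)\ge\varepsilon v\}$. By (3), the set $\{\mu\ge\rho\}=\{X'\ge t_1\}$ has volume at least $v$ with probability at least $1-\varepsilon$. For such $\mu$, the discovered fraction of this set is at most $\mathbf 1_E+\varepsilon$. Hence $\mathbb P(E)\ge1-\beta-2\varepsilon$.

*If $u$ is large, these rejections are false.* Suppose that $u\ge bt_2+s$. By (8),
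$$\{\mu>0\}\subset\{U>t_2\}\cup\{V>s\}.$$
With probability at least $1-\varepsilon$, the set $\{U>t_2\}$ has volume at most $\varepsilon^2v$. It then occupies at most a fraction $\varepsilon$ of $R$ on $E$. By independence, the expected fraction of $R$ occupied by $\{V>s\}$ is at most $\varepsilon$. The FDR averaged over $\mu$ is therefore at least
$$\mathbb P(E)-3\varepsilon\ge1-\beta-5\varepsilon>\alpha,$$
a contradiction.

Consequently $\rho>at_1-bt_2-s$. Choose $a=\varphi^{-1/2}$, so that $1+a^2=\varphi$, $b=\varphi^{-3/2}$ and $a-b=c_*$. By (2), $\rho\ge c_*W(v)-C$. ∎

### 5.4. Proof of Theorem 4.3

Let $v_0=v\wedge\frac12$. By (3), the procedure $\{Y>W(v_0)+3+\sqrt{2\log(1/\alpha)}\}$ satisfies (6). Its separation is at most $W(v)+C$.

For the lower bound we exchange signal and noise. As before, assume finite rank. Assume also that $v':=v/\varepsilon\le1/2$, since otherwise $W(v)\le C$. Suppose that $R$ satisfies (6) and detects $(\rho,v)$. Put
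$$s=2\sqrt{\log(1/\varepsilon)},\qquad t=W(v')-11-s,\qquad u=t-\rho,$$
and draw $\mu=X'-u$. By (3) and the power requirement, the set $A'=\{X'\ge t\}=\{\mu\ge\rho\}$ satisfies
$$\mathbb P\big(\Lambda(A')\ge v',\ \Lambda(R\cap A')>2\varepsilon\Lambda(A')\big)\ge1-\beta-3\varepsilon .$$
The observation $Y=X+X'-u$ is symmetric in $(X,X')$. The same inequality therefore holds with $A=\{X\ge t\}$ in place of $A'$.

The set $A$ is independent of $\mu$. If $u\ge s$, each point is non-null with probability at most $\varepsilon^2$. By Markov's inequality, $\Lambda(A\cap\{\mu>0\})\le\varepsilon\Lambda(A)$ with probability at least $1-\varepsilon$. The false volume then exceeds $\varepsilon v'=v$ with probability at least $1-\beta-4\varepsilon>\alpha$, contradicting (6). Hence $\rho>t-s\ge W(v)-C$, by (2). ∎

### 5.5. Proof of Theorem 4.4

Fix $\delta\in(0,1/4)$ and put
$$b=b_\delta,\qquad J=\lceil5v/b\rceil,\qquad p=J\kappa\le\exp(-\ell+o(\ell)),\qquad a=(1-\delta)\sqrt{2\ell}.$$
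Suppose that, along a subsequence, some $R$ controls the FDR and detects $(\rho,v)$ with $\rho\le(1-3\delta)a$. Draw $h_1,\dots,h_J$ from $\Lambda$ and uniform signs $\zeta_1,\dots,\zeta_J$, all independent. Set
$$G=\sum_{j\le J}\zeta_jK(\cdot,h_j),\qquad\mu=a(G-1+2\delta)+\rho\in\mathcal M_0 .$$
Then $S:=\{\mu\ge\rho\}=\{G\ge1-2\delta\}$ and $\{\mu>0\}\subset\{G>\delta\}$. Also, $\mathbb EG(h)^2\le p$ for every $h$.

*Typical signals.* Let $B_j=\{K(\cdot,h_j)\ge1-\delta\}$. Let $B_j'$ consist of the points of $B_j$ that lie in no other $B_i$ and satisfy $|G-\zeta_jK(\cdot,h_j)|\le\delta$. The $B_j'$ are disjoint, and $B_j'\subset S$ when $\zeta_j=1$. Given $(h_j,\zeta_j)$, a point of $B_j$ lies outside $B_j'$ with probability at most $2p/\delta^2=o(1)$. Hence the variable
$$\sum_j\mathbf 1\{\zeta_j=1\}\,b\,\frac{\Lambda(B_j')}{\Lambda(B_j)},$$
which is at most $\min(\Lambda(S),Jb)$, eventually has mean at least $2Jb/5$. It follows that $\mathbb P(\Lambda(S)\ge Jb/5)\ge1/4$. Combined with Markov's inequality, this shows that with probability at least $1/8$,
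$$\Lambda(S)\ge Jb/5\ge v\qquad\text{and}\qquad\Lambda(\mu>0)\le8p/\delta^2 . \tag{9}$$

*Truncation.* Put $L=8p/(\varepsilon\delta^2)$. Let $\tilde R=R$ if $\Lambda(R)\le L$, and $\tilde R=\varnothing$ otherwise. For a signal satisfying (9), the false discovery proportion is at least $1-\varepsilon$ when $\Lambda(R)>L$. So this event has probability at most $\alpha+\varepsilon$. The power requirement then gives $\mathbb E_\mu\Lambda(\tilde R\cap S)\ge5\varepsilon\Lambda(S)$. Averaging over $\mu$,
$$\mathbb E\Lambda(\tilde R\cap S)\ge\varepsilon Jb/8. \tag{10}$$

*A small set cannot find the bumps.* Let $\pi(h)$ be the probability that $h\in\tilde R$ when the $j$th term is deleted from $G$. It does not depend on $j$, and $\int\pi\,d\Lambda\le L$. Restoring that term is a Cameron–Martin shift of norm at most $a$. The Neyman–Pearson lemma and Jensen's inequality for the concave function $\Psi(x)=\Phi(\Phi^{-1}(x)+a)$ give
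$$\mathbb P(h\in\tilde R\mid h_j,\zeta_j)\le\Psi(\pi(h)).$$
Write $G(h)^2=\sum_jK(h,h_j)^2+D(h)$. The off-diagonal part satisfies $\mathbb ED(h)^2\le2p^2$. Using $\mathbf 1_S\le4G^2$ and the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\Lambda(\tilde R\cap S)\le4p\int\Big(\Psi(\pi(h))+\sqrt{2\,\mathbb P(h\in\tilde R)}\Big)d\Lambda(h)\le4p\big(\Psi(L)+\sqrt{2L}\big).$$
Comparing with (10) yields
$$\frac{\varepsilon b}{32\kappa}\le\Psi(L)+\sqrt{2L}\le\exp\big(-\delta^2\ell+o(\ell)\big).$$
This contradicts the assumption on $b_\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 5.6. Proof of Theorem 4.5(i)

*Reduction to a Bayesian problem.* We may assume that the vectors $e(h)$ span $\mathbb R^n$. Write $\mu=\langle\theta,e\rangle+g$, with $g$ orthogonal in $\mathbb R^{\mathcal H}$ to all functions $\langle\theta',e\rangle$. The observation determines $g$ and $y=\theta+Z$.

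Rounding each coordinate of $g$ down to an integer enlarges the null set and lowers $\mu$ by less than one. It leaves countably many possible $g$. It is thus enough to construct a procedure for each fixed $g$, with only $\theta$ unknown.

For a value $\rho$ chosen below, consider the risk
$$r(R;\theta,h)=\operatorname{FDR}(R,\mu)+\mathbf 1\{\mu(h)\ge\rho\}\,\mathbb P_\theta(h\notin R).$$
Randomized procedures are maps from $\mathbb R^n$ to the probability vectors on the subsets of $\mathcal H$. They form a convex weak\*-compact subset of a finite power of $L^\infty(\mathbb R^n)$, on which each $r(\cdot;\theta,h)$ is affine and continuous. By the minimax theorem of Fan [10], $\min_R\sup_{\theta,h}r$ equals the supremum of the Bayes risks over finitely supported priors on $(\theta,h)$.

Put $\epsilon_0=\min(\alpha,\beta)/4$ and fix such a prior. It suffices to find a procedure with average risk at most $4\epsilon_0$.

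*Making the posterior covariance small.* By adding noise to $y$, we can produce $y_t=\theta+\xi$ for any $t\ge1$, where $\xi\sim\mathcal N(0,tI_n)$ is independent of $(\theta,h)$. Let $\Sigma_t=\operatorname{Cov}(\theta\mid y_t)$. We have $0\le\mathbb E\operatorname{tr}\Sigma_t\le tn$, and the derivative of this minimum mean square error is (see Payaró and Palomar [18])
$$\frac d{dt}\mathbb E\operatorname{tr}\Sigma_t=t^{-2}\,\mathbb E\operatorname{tr}\Sigma_t^2 .$$
By the mean value theorem, some $t\in[1,1+n^{-1/5}]$ satisfies $\mathbb E\operatorname{tr}\Sigma_t^2\le8n^{6/5}$, and hence $\mathbb E\|\Sigma_t\|_{\rm op}\le3n^{3/5}$. Fix this $t$.

Put $\hat\xi=\mathbb E[\xi\mid y_t]$ and $\eta=\sqrt{3/\epsilon_0}\,n^{3/10}$. Let $x$ be any vector with $|x|\le1$ that depends only on $y_t$ and on independent randomization. Chebyshev's inequality gives
$$\mathbb P\big(|\langle\xi-\hat\xi,x\rangle|\ge\eta\big)\le\epsilon_0. \tag{11}$$

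*The procedure.* The posterior mean of $\mu$ is $\hat\mu=\mu+\langle\xi-\hat\xi,e\rangle$. Take $R=\{\hat\mu\ge\eta\}$. When $R$ is non-empty, draw $h'$ from $\Lambda$ conditioned on $R$. If $h'$ is null, then $\langle\xi-\hat\xi,e(h')\rangle\ge\eta$. By (11), the average FDR is at most $\epsilon_0$.

*Its power.* The point is that $\hat\xi$ is nearly orthogonal to $\xi-\hat\xi$, and so lies near the sphere with diameter $[0,\xi]$. Apply (11) to the direction of $\hat\xi$. With probability at least $1-\epsilon_0$,
$$|\hat\xi-\xi/2|^2-|\xi/2|^2=-\langle\xi-\hat\xi,\hat\xi\rangle\le\eta|\hat\xi|\le\eta\big(|\hat\xi-\xi/2|+|\xi/2|\big).$$
On this event $|\hat\xi-\xi/2|\le|\xi|/2+\eta$, and therefore
$$\mu(h)-\hat\mu(h)=\langle\hat\xi-\xi/2,e(h)\rangle-\tfrac12\langle\xi,e(h)\rangle\le\tfrac12|\xi|+\eta-\tfrac12\langle\xi,e(h)\rangle .$$
Let $s=\sqrt{2\log(1/\epsilon_0)}$. Since $\xi$ is independent of $h$, with probability at least $1-2\epsilon_0$ we have both $|\xi|\le\sqrt t(\sqrt n+s)$ and $-\langle\xi,e(h)\rangle\le\sqrt t\,s$. On these events, $h\in R$ as soon as
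$$\mu(h)\ge\rho:=(1+n^{-1/5})\big(\tfrac12\sqrt n+s\big)+2\eta .$$
The average risk is at most $4\epsilon_0$, and $\rho\le\frac12\sqrt n+Cn^{3/10}$. ∎

### 5.7. Proof of Theorem 4.5(ii)

For a unit vector $x$ and a fixed $c\in(0,1)$, the cap $\{\langle x,\cdot\rangle\ge c\}$ has $\sigma_n$-measure between $\exp(-O(n))$ and $(1-c^2)^{(n-1)/2}$. In particular, every such cap meets $\mathcal H$ for large $n$. Thus $W(1/m)=\mathbb E\max_h\langle Z,h\rangle+O(1)\sim\sqrt n$. In view of part (i), it remains to bound $\rho^*$ from below.

Fix $\delta\in(0,1/6)$. Suppose that, for infinitely many $n$, some $R$ controls the FDR and detects $(\rho,1/m)$ with $\rho\le(\frac12-3\delta)\sqrt n$. Draw $\theta\sim\mathcal N(0,I_n)$ and put
$$\mu=\langle\theta,\cdot\rangle-u,\qquad u=(1-\delta)\sqrt n-\rho\ge(\tfrac12+2\delta)\sqrt n,\qquad y=\theta+Z .$$

By (8) with $a=1$, we have $\mu=\frac12\langle y,\cdot\rangle+V/\sqrt2-u$, with $V$ independent of $R$. Hence
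$$\{\mu>0\}\subset A\cup\{V>\delta\sqrt n\},\qquad A=\{\langle y,\cdot\rangle\ge(1+2\delta)\sqrt n\}.$$
Since $|y|/\sqrt{2n}\to1$ in probability, the cap bound with $c=(1+\delta)/\sqrt2$ gives $\Lambda(A)=O(2^{-n/2}e^{-\delta n})$ with probability tending to one. Put $L=2^{-n/2}e^{-\delta n/2}$. As in Section 5.3, FDR control implies
$$\mathbb P(\Lambda(R)>L)\le\alpha+o(1). \tag{12}$$

The event $E=\{|\theta|\ge(1-\delta/2)\sqrt n\}$ has probability tending to one. On $E$, the cap $S=\{\langle\theta,\cdot\rangle\ge(1-\delta)\sqrt n\}$, where $\mu\ge\rho$, satisfies $\Lambda(S)\ge\sigma_n(S)/2>0$ for large $n$. Given $\theta\in E$, draw $h^*$ from $\Lambda$ conditioned on $S$. By rotation invariance of the law of $\theta$,
$$\mathbb P(E,\ h^*=h)\le2\Lambda(\{h\})\quad\text{for each }h .$$

The joint law of $(\theta,h^*)$ and $y$ has density $2^{n/2}\exp(|y|^2/4-|y-\theta|^2/2)$ with respect to the product of the two marginals. Under the joint law, this density is at most $2^{n/2}e^{\delta n/4}$ with probability tending to one. Changing to the product law gives
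$$\mathbb P\big(E,\ h^*\in R,\ \Lambda(R)\le L\big)\le o(1)+2^{n/2}e^{\delta n/4}\cdot2L=o(1).$$
With (12), we obtain $(1-\beta)\mathbb P(E)\le\mathbb P(E,\ h^*\in R)\le\alpha+o(1)$. This contradicts $\alpha+\beta<1$. ∎

## 6. Discussion

### 6.1. Why the factor depends on the process

By Theorem 4.3, a procedure can do substantially better than $W(v)$ only by sometimes rejecting a false volume larger than $v$. The FDR permits this when an even larger volume of true discoveries is available.

Under weak correlation, the signal can consist of isolated bumps, and no such reserve exists. For dense contrasts, a high value of a signal in $\mathcal M_0$ is accompanied by a much larger set of moderately positive values, and these pay for the errors. In the construction for Proposition 4.6, a single small region of true discoveries pays for all the other rejections.

### 6.2. Scope and open questions

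Theorem 4.1 determines $\rho^*$ up to a factor $1/c_*<3.34$, and we do not have a formula for the exact factor of a general process. The example attaining $c_*$ uses $\mathcal M_0$ and unequal variances. For $\mathcal M=L^2(\Lambda)$, we know only that the best universal lower factor lies in $[c_*,1/2]$. The procedure $R^W$ is explicit, but that of Theorem 4.5(i) comes from the minimax theorem, and an efficient version would be of interest.

The lower bounds use the composite nature of the nulls "$\mu(h)\le0$", which is the formulation of [4]. They do not cover two-sided point nulls or exactly sparse signals. They do remain valid when the covariance is unknown, whereas the upper bounds assume that it is known.

## Appendix: Geometric statements

### A.1. Proof of Corollary 4.2

The Fernique–Talagrand theorem [24] states that $\mathbb E\max_{h\in F}X(h)\asymp\gamma_2(F)$ for finite $F$, with universal constants. Applying it conditionally on $F=\{h_1,\dots,h_N\}$, with $N=\lceil1/v\rceil$, gives the first assertion. Let $I$ denote the integral in (5).

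Points at mutual distances greater than $x$ have disjoint balls of radius $x/2$. The covering number $N(F,x)$ is therefore at most $\min(N,1/\lambda(x/2))$. Dudley's bound [7] states that $\mathbb E\max_FX\lesssim\int_0^2\sqrt{\log N(F,x)}\,dx$. It gives $W(v)\lesssim1+I$.

Conversely, let $\nu$ be the empirical measure of the sample, and let $\pi$ be any probability measure on $F$. If $d(h,h')\le x$, then $B(h',x)\subset B(h,2x)$. By Fubini's theorem,
$$\int\frac{\pi(B(h,x))}{\nu(B(h,2x))}\,d\nu(h)\le1 .$$
Using $\sqrt{\log(1/q)}\le\sqrt{\log(1/p)}+p/q$ for $p,q\in(0,1]$, and optimizing over $\pi$, we obtain
$$\int_0^1\frac1N\sum_{i=1}^N\sqrt{\log\frac1{\nu(B(h_i,2x))}}\,dx\le\gamma_2(F)+1 .$$
Finally, $\mathbb E\,\nu(B(h_i,2x))\le v+\lambda(2x)$. So $\nu(B(h_i,2x))\le4(v\vee\lambda(2x))$ with probability at least $1/2$. Taking expectations gives $\mathbb E\gamma_2(F)\ge I/4-2$. ∎

### A.2. Proof of Proposition 4.6

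*The problem.* Fix $\delta\in(0,1)$ and $J=\lceil6/\delta\rceil$. Let $\mathcal H\subset\mathbb R^n$ be the union of the spheres of radii $j/J$, for $0\le j\le J$, and let $e(h)=h$. Layer $0$ is the origin.

For a unit vector $x$, let $A(x)$ be the set of unit vectors within distance $\delta/20$ of $x$, and put $\omega=\sigma_n(A(x))/n$. Let $\Lambda$ be uniform on each layer, with the mass of layer $j$ proportional to $\omega^j$. Choose $v$ so small that $W(v)\ge\mathbb E|Z|-1$. Then $W(v)\sim\sqrt n$.

We construct a procedure whose FDR tends to zero, and which rejects each $h$ satisfying $\mu(h)\ge\rho:=(c_*+4\delta)\sqrt n$ with probability tending to one. Both statements hold uniformly in $\mu\in\mathcal M_0$ and in $h$. Together with Theorem 4.1, this proves the proposition on letting $\delta\to0$ slowly.

*Preliminary estimates.* For $\mu=\langle\theta,\cdot\rangle-u$, the data determine $u$ and $y=\theta+Z$. Put $\hat y=y/|y|$, $q=\sqrt{|\theta|^2+n}$ and $\hat b=|y|-n/|y|$. Uniformly in $\theta$, we have $|y|^2=q^2+O_P(q)$ and $\langle Z,y\rangle=n+O_P(q)$. Consequently,
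$$\langle Z,\hat y\rangle=\frac n{|y|}+O_P(1),\qquad\langle\theta,\hat y\rangle=\hat b+O_P(1),\qquad\hat b=\frac{|\theta|^2}q+O_P(1). \tag{13}$$
The function $a-a^2/\sqrt{1+a^2}$ vanishes at $0$ and at infinity, and its only positive critical point solves $a^4+a^2=1$. Its maximum is therefore $c_*$. This gives
$$|\theta|^2/q\ge|\theta|-c_*\sqrt n. \tag{14}$$

*The case $|y|\ge5\sqrt n$.* Take $R=\{Y\ge\sqrt n/4\}$. The power statement holds because $c_*>1/4$.

The set $R$ is invariant under the rotations that fix $\hat y$. If $h'$ is drawn from $\Lambda$ conditioned on $R$, its component orthogonal to $\hat y$ therefore has a uniform direction. By (13),
$$\langle Z,h'\rangle\le|\langle Z,\hat y\rangle|+O_P(1)\le\sqrt n/5+O_P(1).$$
A null $h'\in R$ would require $\langle Z,h'\rangle\ge\sqrt n/4$. So this case contributes $o(1)$ to the FDR.

*The case $|y|<5\sqrt n$.* Put $b=\hat b-\delta\sqrt n$. Let $\hat\jmath$ be the smallest $j\in\{0,\dots,J\}$ with $(j/J)b>u$. Reject the cap $(\hat\jmath/J)A(\hat y)$ and all layers $j>\hat\jmath$. If there is no such $j$, reject nothing.

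By (13) and (14), outside an event of probability $o(1)$ we have in this case
$$|\theta|\le6\sqrt n,\qquad|\theta|-(c_*+2\delta)\sqrt n\le b\le\min_{x\in A(\hat y)}\langle\theta,x\rangle .$$
The rejected cap then contains no true null. The false discovery proportion is at most $\omega/\big((1-\omega)\sigma_n(A(\hat y))\big)=O(1/n)$.

Suppose now that $h$ lies in layer $j$ and $\mu(h)\ge\rho$, so that $(j/J)|\theta|-u\ge\rho$. If $j=0$, then $u<0$, so $\hat\jmath=0$ and $h$ is rejected. If $j\ge1$, then
$$\frac{j-1}Jb-u\ge\rho-\frac{|\theta|}J-(c_*+2\delta)\sqrt n>0 .$$
Hence $\hat\jmath<j$, and again $h$ is rejected. ∎

## References

[1] Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52** 1564–1591.

[2] Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* **11** 1983–2001.

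[3] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

[4] Blanchard, G., Delattre, S. and Roquain, E. (2014). Testing over a continuum of null hypotheses with False Discovery Rate control. *Bernoulli* **20** 304–333.

[5] Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* **48** 1281–1303.

[6] Bogachev, V.I. (1998). *Gaussian Measures*. Providence, RI: Amer. Math. Soc.

[7] Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

[8] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68** 7423–7426.

[9] Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176** 737–755.

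[10] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

[11] Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. *Ann. Statist.* **44** 2533–2563.

[12] Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26** 2605–2638.

[13] Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32** 1035–1061.

[14] Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

[15] Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

[16] Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

[17] Meinshausen, N., Maathuis, M.H. and Bühlmann, P. (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* **39** 3369–3391.

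[18] Payaró, M. and Palomar, D.P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55** 3613–3628.

[19] Perone Pacifico, M., Genovese, C., Verdinelli, I. and Wasserman, L. (2004). False discovery control for random fields. *J. Amer. Statist. Assoc.* **99** 1002–1014.

[20] Rabinovich, M., Jordan, M.I. and Wainwright, M.J. (2020). Lower bounds in multiple testing: A framework based on derandomized proxies. arXiv:2005.03725.

[21] Rabinovich, M., Ramdas, A., Jordan, M.I. and Wainwright, M.J. (2020). Optimal rates and trade-offs in multiple testing. *Statist. Sinica* **30** 741–762.

[22] Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika* **40** 87–104.

[23] Sun, W., Reich, B.J., Cai, T.T., Guindani, M. and Schwartzman, A. (2015). False discovery control in large-scale spatial multiple testing. *J. Roy. Statist. Soc. Ser. B* **77** 59–83.

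[24] Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.
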